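# A sharp threshold for random local access to solutions of random regular $k$-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *random local access* algorithm for a formula answers queries for single variables and keeps no memory between queries. Its answers depend only on the formula and a public random tape, and together they should form an almost uniform satisfying assignment. We locate the degree at which polylogarithmic access becomes impossible for random regular $k$-SAT, where every variable occurs $d/2$ times with each sign. Fix $\varepsilon\in(0,1)$ and a sufficiently large $k$. If $d\le(1-\varepsilon)2^k/k$, then with high probability over the formula, queries can be answered in expected polylogarithmic time with total variation error $n^{-\omega(1)}$. From $d=(1+\varepsilon)2^k/k$ up to within $O(k)$ of the satisfiability threshold, with high probability a memory-less algorithm needs $n^{\varepsilon/(60k)}$ probes per query on average, even to keep its error bounded away from $1$.

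The algorithm evaluates a stationary Glauber dynamics backward in time, in a regime with no unconditional marginal lower bound and no worst-case spatial mixing. It prunes the backward search with local certificates, whose validity comes from the planted model. The lower bound uses a signed count of long paths that is large for a uniform solution and small for the output of any local algorithm.

## 1 Introduction

How much of a formula must be read to learn one coordinate of a uniformly random solution? Let $\Phi$ be a $k$-CNF on $n$ variables in which each variable occurs at most $d$ times, and let $\mu_\Phi$ be the uniform distribution on its satisfying assignments. We keep $k$ and $d$ fixed and let $n\to\infty$.

Much is now known about sampling a whole solution. For worst-case formulas, the line of work begun by Moitra [Moi19] has reached $d=2^{k/2}/\mathrm{poly}(k)$ [LWYZZ26], which matches the hardness result of [BGGGŠ19] up to the polynomial factor. Random formulas are easier. For independent uniform clauses, efficient sampling is possible at clause density $2^k/\mathrm{poly}(k)$ [CLWYY25, HLY26], and even up to the reconstruction threshold [GŠZ26], where the average degree is about $2^k\ln k$.

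Local sampling is less well understood. The model of [BRY20] extends local computation algorithms [RTVX11] to random objects. In its memory-less form, separate executions that share only a random tape must report coordinates of one common sample. Dong and Mani [DM25] achieved this in polylogarithmic expected time for every formula with $d\le 2^{k/400}$, and remarked that their method adapts to random formulas of comparable density. General local samplers have since been found for spin systems [LWY25, LWYZ26], under hypotheses that hold for every partial assignment.

This leaves open how far random local access extends on a typical formula, and what stops it. We answer both questions for random regular $k$-SAT, in which every literal occurs exactly $d/2$ times. Theorem 13 is the formal statement.

**Theorem 1 (Main theorem: informal).** *Fix $\varepsilon\in(0,1)$ and a sufficiently large $k$. With high probability over a random regular $k$-SAT formula of degree $d$:*

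1. *If $d\le(1-\varepsilon)2^k/k$, memory-less random local access is possible in expected time $\mathrm{polylog}(n)$ per query, with total variation error $n^{-\omega(1)}$.*
2. *If $(1+\varepsilon)2^k/k\le d\le k\,(2^k\ln2-\frac{k\ln 2}{2}-4)$, any given memory-less algorithm either averages more than $n^{\varepsilon/(60k)}$ probes per query or has total variation error $1-o(1)$.*

The algorithm works beyond the local lemma bound $2^k/(ek)$, and beyond the degree $(2/e+o(1))2^k/k$ at which unsatisfiable formulas appear [GST16]. The lower bound is unconditional. It allows unlimited computation, unlimited shared randomness, and probes anywhere in the formula. It sets in a factor of order $k^2$ below the satisfiability threshold.

The location has a simple explanation. Two literals of one clause have correlation about $-2^{-k}$, and a variable has about $kd$ neighbours. The absolute correlations at distance $\ell$ therefore sum to about $(kd2^{-k})^\ell$.

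Liu, Wang, Yin and Zhou [LWYZ26] used divergence of such sums to prove probe lower bounds for critical spin systems, on specially built instances and with error $1/n$. We need to handle typical instances and error close to $1$, so we test the whole output at once. Our test is a signed path count, like those used in community detection [Mas14, MNS18]. We bound its value on the output of a local algorithm by a collision argument in the style of [GR02].

Like [DM25], our algorithm uses *coupling towards the past* [FGWWY23]: it reveals only the part of the history of a Markov chain that a query needs (compare [PW96, LS16]). The difficulty is deciding when to stop. Earlier algorithms stop at updates whose outcome is fixed whatever the remaining variables are. Here there is no such rule. On the regular tree with $d\ge4$, boundary values at any depth can freeze the root, and that configuration is never ruled out by a bounded amount of local information.

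We therefore certify an update using the fact that the chain is stationary. A tree recursion predicts each value, and the balance of signs keeps the prediction nearly unbiased. Every wrong prediction has a witness tree, in the spirit of [MT10]. Either this witness has a shallow truncation with few loose ends, which the algorithm can find, or it grows exponentially. We exclude the second case by planting [AC08], using a theorem of Coja-Oghlan and Wormald [CW18]. Finally, we show that the pruned recursion branches at rate $kd2^{-k}+o(1)$ as $k\to\infty$, even when it returns to clauses it has already visited.

## 2 Preliminaries

### Notation

Truth values are $\pm1$, and $\log$ has base $2$. A value of $v$ is *false for* a clause $C$ if it falsifies the literal of $v$ in $C$. Cycles and trees refer to the variable–clause incidence graph. The distance between two variables is the least number of clauses on a path joining them. The ball $B(v,r)$ consists of the clauses containing a variable at distance less than $r$ from $v$, together with all their variables.

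"With high probability" (w.h.p.) and unmarked asymptotic notation refer to $n\to\infty$. We write $o_k(1)$ for a quantity that tends to $0$ as $k\to\infty$ with $\varepsilon$ fixed, uniformly in all other parameters.

### 2.1 Regular formulas and the random local access model

Let $d\ge2$ be even and let $k$ divide $dn$. Each variable in $[n]$ has $d/2$ positive and $d/2$ negative *copies*. Each of $dn/k$ clauses has $k$ *slots*. Let $\Phi^*$ be a uniformly random bijection between slots and copies.

The *random regular formula* $\Phi$ is $\Phi^*$ conditioned on no clause containing a variable twice. This event has probability bounded away from zero [CW18, Proposition 2.2]. Hence whatever holds w.h.p. for $\Phi^*$ holds w.h.p. for $\Phi$.

**Definition 2.** A *probe* names a slot or a copy and returns its partner. A *memory-less algorithm* $\mathcal A$ receives a variable $v$, makes probes, reads a public random tape, and returns a value in $\{\pm1\}$. Its execution depends only on $v$, the formula and the tape. We write $\mathcal A(\Phi)$ for the vector of answers to all $n$ queries. The *error* of $\mathcal A$ on $\Phi$ is the total variation distance between the law of $\mathcal A(\Phi)$ and $\mu_\Phi$.

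### 2.2 The planted model

Let $Z$ be the number of solutions of $\Phi^*$, and put $d_{\max}=k\,(2^k\ln2-\frac{k\ln2}{2}-4)$.

**Theorem 3 ([CW18, Theorem 1.1 and Proposition 2.1]).** *If $k$ is sufficiently large and $d\le d_{\max}$, then $Z/\mathbb EZ$ converges in distribution to an almost surely positive random variable. In particular, $Z\ge\mathbb EZ/n$ w.h.p.*

The *planted model* $\mathbb P_{\rm pl}$ is uniform on pairs consisting of a bijection and a solution $\sigma$ of it. For any function $f\ge0$ of such pairs,
$$\mathbb E_{\rm pl}f=\mathbb E\big[(Z/\mathbb EZ)\,\mathbb E_{\sigma\sim\mu_{\Phi^*}}f\big].$$
Theorem 3 and Markov's inequality therefore give
$$\mathbb E_{\sigma\sim\mu_\Phi}f(\Phi,\sigma)\le n^2\,\mathbb E_{\rm pl}f\qquad\text{w.h.p.}\tag{1}$$

Let $q\in(0,1)$ solve $2q=1-(1-q)^k$, and put $\beta=1-2q$. For large $k$ we have $2^{-k}\le\beta\le2^{1-k}$. Let $\pi$ be the law of $k$ independent signs, each $+1$ with probability $q$, conditioned on not all being $-1$. Under $\pi$ each sign is unbiased, and the product of two distinct signs has mean $-\beta$.

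Every assignment makes exactly half of the copies true. So the planted model can be generated in three steps:

1. Choose $\sigma$ uniformly.
2. Give the slots truth values $\chi$, drawn from $\pi$ independently for each clause and conditioned on having total sum zero.
3. Match true slots to true copies and false slots to false copies, uniformly at random.

The conditioning in step 2 has probability $\Omega(n^{-1/2})$, by the local limit theorem.

### 2.3 Systematic scan Glauber dynamics

A *site* is a pair $x=(v,t)\in[n]\times\mathbb Z$, with *time* $t$. Sites are ordered first by time and then by variable. We write $x^-=(v,t-1)$.

Each site has an independent uniform *proposal* $\xi(x)\in\{\pm1\}$. The dynamics visits the sites in order. At $x$ it gives $v$ the value $X(x)=\xi(x)$, unless this would violate a clause, in which case $X(x)=-\xi(x)$. Each update preserves $\mu_\Phi$. We use the stationary version, in which $X(\cdot,t)$ has law $\mu_\Phi$ and is independent of all later proposals.

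A *check* is a pair $e=(C,x)$, where $x=(v,t)$ and $v\in C$. We call $x$ its *head* and the other variables of $C$ its *side variables*. For a side variable $w$, let $e_w$ be the last site of $w$ before $x$, so that $x^-<e_w<x$.

The check *fires* if $\xi(x)$ and all the values $X(e_w)$ are false for $C$. Thus $X(x)=-\xi(x)$ exactly when some check with head $x$ fires. Define $X^C(y)$ to be $-\xi(y)$ if some check $(C',y)$ with $C'\ne C$ fires, and $\xi(y)$ otherwise.

**Lemma 4.** *A check $e=(C,x)$ fires if and only if $\xi(x)$ is false for $C$, $X(x^-)$ is true for $C$, and every $X^C(e_w)$ is false for $C$.*

*Proof.* If $e$ fires, then $X(x^-)$ is true for $C$, because the state just before $x$ satisfies $C$. Whenever $X(x^-)$ is true for $C$, no check $(C,e_w)$ fires, and so $X(e_w)=X^C(e_w)$. ∎

Put $R=\lceil\log n/\sqrt{\log\log n}\,\rceil$ and $H=\lceil(\log n)^{1/4}\rceil$. A formula with no variable repeated in a clause is *nice* if it has the following two properties.

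- **(N1)** Every ball of radius $10R$ contains at most one cycle.
- **(N2)** Suppose $x_0>\dots>x_j$ are sites, consecutive ones belong to equal or adjacent variables, and the times of $x_0$ and $x_j$ differ by at most $H$. Then the variables of $x_0$ and $x_j$ are at distance less than $R$.

**Lemma 5.** *The formula $\Phi$ is nice w.h.p.*

*Proof.* If (N1) fails, there is a connected subgraph with $O(R)$ vertices and more edges than vertices. The expected number of these in $\Phi^*$ is $n^{-1}2^{O(R)}=o(1)$.

If (N2) fails, erasing loops gives a path through $R+1$ distinct variables whose labels increase at most $H$ times. The labels are exchangeable, so the expected number of such paths is at most $n(kd)^R(H+1)^{R+1}/(R+1)!=o(1)$. ∎

## 3 A random local access algorithm

In this section and in the appendices, we assume that $\kappa:=kd2^{-k}\le1-\varepsilon$, that $k$ is large in terms of $\varepsilon$, and that $n$ is large. The definitions below are for nice formulas. The public tape holds the proposals. Set
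$$L=\lceil\log^2k\rceil,\qquad h=L\lceil3\log\log n\rceil .$$

The algorithm computes $X(v,0)$ by applying Lemma 4 recursively. It skips every check that is not *live*. Liveness depends only on nearby proposals, and we define it in three stages.

### 3.1 Predictions

Fix a variable $w$ and a clause $C$ containing it. If $B(w,R)$ has a cycle, let $z$ be the variable of that cycle farthest from $w$, breaking ties by label. Delete $z$ and the edge $wC$ from $B(w,R)$. Let $\mathbb T(w,C)$ be the component of $w$, rooted at $w$. We regard $C$ as the parent clause of the root.

This graph is a tree. Its variables at distance $R$ from $w$ are leaves, since one that lay in two clauses of the ball would be $z$. Each of its other variables has $d-1$ child clauses. At most two of its clauses contain $z$, namely the neighbours of $z$ on the cycle. We call these clauses *exceptional* and the rest *normal*.

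For sites $y$ of variables in the tree, put $Y^0(y)=\xi(y)$. Define $Y^{j+1}(y)=-\xi(y)$ if there is a check $e=(C',y)$, with $C'$ a normal child clause, such that:

- $\xi(y)$ is false for $C'$ and $\xi(y^-)$ is true for $C'$;
- $Y^j(e_u)$ is false for $C'$ for every child $u$ of $C'$.

Otherwise put $Y^{j+1}(y)=\xi(y)$. The *prediction* is $Y=Y^L$.

### 3.2 Claims and witnesses

Let $y$ be a site of a tree variable with parent clause $P$, and write $X^\circ(y)=X^P(y)$. We consider two *claims*.

- $\mathsf V(y)$ asserts that $X^\circ(y)\ne\xi(y)$.
- $\mathsf U(y)$ asserts that $X^\circ(y)\ne Y(y)$ and that $(P,y^-)$ does not fire.

Let $e=(C',y)$, where $C'$ is a child clause. A *cause* for $e$ is one of the following objects. Each imposes conditions on the proposals and may *invoke* claims at children of $C'$. Here "false" means false for $C'$.

- **(C1)** For normal $C'$: a set $J$ of children such that $Y(e_u)$ is false for every child $u\notin J$. It invokes $\mathsf U(e_u)$ for each $u\in J$.
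- **(C2)** For normal $C'$: a check $e'=(C',y')$ with $y^{--}<y'\le y^-$, and one of four options for each child $u$ other than the variable of $y'$. The options are that $\xi(e_u)$ and $\xi(e'_u)$ are both false, that $Y(e_u)\ne\xi(e_u)$, to invoke $\mathsf V(e_u)$, or to invoke $\mathsf V(e'_u)$.
- **(C3)** For exceptional $C'$: one of two options for each child $u$. The options are that $\xi(e_u)$ is false, or to invoke $\mathsf V(e_u)$.

An *explanation* of $\mathsf V(y)$ is a cause for some such check with head $y$. An explanation of $\mathsf U(y)$ is one of the following.

- **(U1)** The condition $Y^{L+1}(y)\ne Y^L(y)$.
- **(U2)** A cause of type (C1) for $(C',y)$ with $J\ne\emptyset$, where $\xi(y)$ is false and $\xi(y^-)$ is true for $C'$.
- **(U3)** A cause of type (C2) or (C3) for a check with head $y$.
- **(U4)** A cause for $(C',y)$ together with a cause for $(C'',y^-)$, where $C'\ne C''$.

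A *witness* for a claim either leaves it *open*, or gives an explanation whose conditions hold, together with a witness for each invoked claim. Its *size* is the number of explained claims. Witnesses refer only to $\xi$, never to $X$.

For $r\ge1$, an *$r$-witness* explains all its claims at depths $0,\dots,r-1$ and leaves those at depth $r$ open. It is *thin* if its number of open claims is at most its size divided by $L$.

The *rank* of a claim is the least $r$ for which it has a thin $r$-witness, or $\infty$ if there is none. A claim is *flagged* if its rank is at most $h$.

### 3.3 Live checks

Let $y$ be a site of $w\in C$, and work at the root of $\mathbb T(w,C)$.

- The site $y$ is *doubtful for $C$* if $Y(y)$ is false for $C$ or $\mathsf U(y)$ is flagged.
- It is *loose for $C$* if it is doubtful, or $\xi(y)$ is false for $C$, or $\mathsf V(y)$ is flagged.

**Definition 6.** A check $e=(C,x)$ is *live* if $\xi(x)$ is false for $C$ and one of the following holds.

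- **(L1)** Every $e_w$ is doubtful for $C$.
- **(L2)** There is a side variable $w_0$ such that, with $e'=(C,e_{w_0}^-)$, both $e_w$ and $e'_w$ are loose for $C$ for every other side variable $w$ of $e$.

**Lemma 7.** *Liveness can be decided in time $(\log n)^{3kL+O(1)}$, where the $O(1)$ is absolute.*

*Proof.* A flag depends only on the first $h+L$ levels of the tree and on $O(h)$ consecutive times. These levels can be read from $B(w,h+L+2)$: if $z$ affects them, that ball contains the whole cycle. The ball has $O((kd)^h)=O((\log n)^{3kL})$ vertices. For each $r\le h$, maximize $(\text{size})-L\cdot(\text{number of open claims})$ over $r$-witnesses by dynamic programming. ∎

**Algorithm 1.** On query $v$, return $\mathsf{Value}((v,0),\emptyset)$.

> $\mathsf{Value}(y,C)$:
> 1. For each clause $C'\ne C$ containing the variable of $y$: if $\mathsf{Fires}(C',y)$, return $-\xi(y)$.
> 2. Return $\xi(y)$.
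>
> $\mathsf{Fires}(C,x)$, with $e=(C,x)$:
> 1. If $e$ is not live, return no.
> 2. If $\mathsf{Value}(x^-,\emptyset)$ is false for $C$, return no.
> 3. Return yes if $\mathsf{Value}(e_w,C)$ is false for $C$ for every side variable $w$, and no otherwise.

The next two propositions give correctness and efficiency. They are proved in Appendices B and C, using estimates from Appendix A.

**Proposition 8.** *W.h.p. over $\Phi$, the following has probability $1-n^{-\omega(1)}$ under the stationary dynamics: every check that fires at a time in $[-2\log^2n,0]$ is live.*

**Proposition 9.** *Let $\Phi$ be nice, fix a query, and let $\ell\ge0$. The expected number of calls to $\mathsf{Fires}$ that are on a live check and are nested in exactly $\ell$ other calls to $\mathsf{Fires}$ is at most $(1-\varepsilon/2)^\ell$.*

## 4 A polynomial lower bound

**Theorem 10.** *Let $k$ be sufficiently large, let $d\le d_{\max}$, and suppose that $\tau:=(k-1)(d-2)2^{-k}>1$. Put $T=n^{(\log\tau)/(30k)}$. For every memory-less algorithm, the following holds w.h.p. over $\Phi$. If its expected number of probes, averaged over the $n$ queries, is at most $T$, then its error is $1-o(1)$.*

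Put $D=kd$ and $\ell=\lfloor0.08\log n/\log D\rfloor$, so that $D^\ell\le n^{0.08}$. A *path* $P$ is a sequence of pairs of slots $(a_1,b_1),\dots,(a_\ell,b_\ell)$ with these properties:

- $a_i$ and $b_i$ are distinct slots of a clause $C_i$, and the $C_i$ are distinct;
- there are distinct variables $v_0,\dots,v_\ell$ such that $a_i$ holds $v_{i-1}$ and $b_i$ holds $v_i$.

A variable occupies any given position in at most $D^\ell$ paths.

Let $s(a)$ be the sign of the copy in slot $a$. Put $g(1)=1$ and $g(-1)=-(d-2)/d$. Our test statistic is
$$F(\sigma)=\sum_P(-1)^\ell\,\sigma(v_0)s(a_1)\,\sigma(v_\ell)s(b_\ell)\prod_{i=1}^{\ell-1}g\big(s(b_i)s(a_{i+1})\big).$$
Each term has absolute value at most $1$. The function $g$ is chosen so that $g(ss')$ has mean zero when $s,s'$ are the signs of two distinct random copies of one variable.

**Lemma 11.** *W.h.p., $\mu_\Phi(F\ge n\tau^\ell/2)=1-o(1)$.*

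*Proof.* Work in the planted model and condition on $\sigma$ and $\chi$. The term of $P$ equals
$$(-1)^\ell\chi(a_1)\chi(b_\ell)\prod_{i=1}^{\ell-1}g\big(\chi(b_i)\chi(a_{i+1})\big).$$
A sequence of slot pairs in distinct clauses is a path with probability
$$\big(1+O(\ell^2/n)\big)\prod_{i=1}^{\ell-1}\frac{d/2-\mathbf 1\{\chi(b_i)=\chi(a_{i+1})\}}{dn/2}.$$
The $i$th numerator times the $i$th factor $g$ equals $(d/2-1)\chi(b_i)\chi(a_{i+1})$.

Let $S=-\sum\chi(a)\chi(b)$, summed over the $(k-1)dn$ ordered pairs of distinct slots that share a clause. Only an $O(\ell^2/n)$ fraction of sequences repeat a clause, so
$$\mathbb E_{\rm pl}[F\mid\sigma,\chi]=\Big(\frac{d-2}{dn}\Big)^{\ell-1}S^\ell+O(\ell^2D^\ell).$$
By Hoeffding's inequality, $S=(1+O(n^{-1/3}))(k-1)dn\beta$ except with probability $\exp(-n^{\Omega(1)})$. In that case the conditional mean is at least $(1-o(1))n\tau^\ell$, because $\beta\ge2^{-k}$.

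Exchanging the partners of two slots changes $F$ by $O(\ell D^\ell)$. By Azuma's inequality for random bijections, $F$ is within $n^{0.7}$ of its conditional mean except with probability $\exp(-n^{\Omega(1)})$. Now apply (1). ∎

For a deterministic algorithm, let $t_u$ be one plus the number of probes in the run on query $u$. Let $\bar t$ be the average of the $t_u$.

**Lemma 12.** *Let $\mathcal A$ be deterministic and make at most $T'=\lceil n^{0.08}\rceil$ probes per query. Then, uniformly over $\mathcal A$ and $T_1\ge1$,*
$$\mathbb P\big(\bar t\le T_1\text{ and }F(\mathcal A(\Phi^*))\ge n\tau^\ell/4\big)\le O(T_1^2/\tau^\ell)+o(1).$$

*Proof.* A run *sees* its query and every variable that has a copy probed or returned. A path is *covered* if each of its variables is seen by the run on $v_0$ or the run on $v_\ell$. Let $N$ be the number of covered paths, and let $F_0$ be the contribution of the other paths. Then $F\le F_0+N$.

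*Uncovered paths.* Condition on which variable each slot holds. This fixes the set of paths. The remaining randomness is an independent uniform arrangement of the copies of each variable.

Expand $F_0^2$ as a sum over pairs $P,P'$. For a variable $w$ of $P$, consider the event that $w$ is the first variable of $P$ that is neither on $P'$ nor seen by any of the four endpoint runs. Rearranging the copies of $w$ does not affect this event. On the event, the rearrangement changes nothing in the summand except the factor $g$ at $w$, which has mean zero. These events therefore contribute nothing to $\mathbb EF_0^2$.

In every remaining nonzero summand, $P$ meets $P'$ or contains a variable seen by an endpoint run of $P'$. Hence
$$\mathbb EF_0^2\le nD^\ell\,(\ell+2T'+3)\,(\ell+1)D^\ell\le n^{1.25},$$
and $|F_0|\le n$ w.h.p.

*Covered paths.* By Markov's inequality, it remains to show that
$$\mathbb E\big[N\,\mathbf 1\{\bar t\le T_1\}\big]=O(nT_1^2).\tag{2}$$

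Run $\mathcal A$ on $\lceil n^{0.1}\rceil$ independent uniform queries. Let $\mathcal G$ be the event that their $t$-values average at most $2T_1$. If $\bar t\le T_1$, then $\mathbb P(\mathcal G\mid\Phi^*)\ge1/2$. If $\bar t>4T_1$, a Chernoff bound gives $\mathbb P(\mathcal G\mid\Phi^*)\le\exp(-n^{0.01})$. Consequently $\mathbb E[\bar t^{\,2}\mathbf 1_{\mathcal G}]=O(T_1^2)$.

The *extended run* on $u$ performs the run on $u$ and then reveals in full every clause containing a seen variable. It uses at most $3Dt_u$ probes. After the test runs, draw a uniform $u$ and perform its extended run. Then do the same for an independent uniform $v$. The whole experiment uses at most $Q=O(n^{0.18})$ probes, and it reveals every covered path from $u$ to $v$. If $N(u,v)$ counts these paths, then
$$\mathbb E[N\mathbf 1_{\mathcal G}]=n^2\,\mathbb E[N(u,v)\mathbf 1_{\mathcal G}].$$

A variable or clause is *met* once it has been drawn, probed or returned. A *collision* occurs when the draw of $u$ or $v$, or a probe whose answer was not already known, produces a vertex that has been met. Given the past, such a step lands in a specified set of $j$ vertices with probability $O(j/n)$. So two or more collisions have probability $O(Q^4/n^2)$. They contribute $O(Q^4D^\ell)=o(n)$ to $\mathbb E[N\mathbf 1_{\mathcal G}]$.

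Suppose there is at most one collision and $N(u,v)\ge1$. A step without a collision never merges components of the revealed graph. The collision must therefore be the step that joins $v$ to $u$. The revealed graph is then a forest, so $N(u,v)=1$.

Let $K$ be the component of $u$ just before $v$ is drawn. No collision has occurred by then, so all edges of $K$ come from the extended run on $u$, and $|K|=O(t_u)$. One of two things must happen.

1. The draw of $v$, or a new answer in its extended run, lands in $K$. Jointly with $\mathcal G$, this has probability
$$O\big(\mathbb E[t_ut_v\mathbf 1_{\mathcal G}]/n\big)=O\big(\mathbb E[\bar t^{\,2}\mathbf 1_{\mathcal G}]/n\big)=O(T_1^2/n).$$
2. Before any collision, the extended run on $v$ probes a slot or copy belonging to $K$, and a collision follows.

In the second case, consider performing the two extended runs in the opposite order. If that order had no collision, the component of $u$ would contain $K$ but no vertex met by the run on $v$, which is impossible. So the probe into $K$ has probability $O(Q^2/n)$. Given that probe, a collision follows with probability $O(Q^2/n)$. The second case thus has probability $O(Q^4/n^2)$.

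Altogether $\mathbb E[N\mathbf 1_{\mathcal G}]=O(nT_1^2)$, which proves (2). ∎

*Proof of Theorem 10.* Put $T_1=T\log n$. Since $\log D\le1.1k$, we have $T_1^2=o(\tau^\ell)$. Let $\mathcal A'$ be $\mathcal A$ modified to answer $+1$ whenever it would exceed $T'$ probes.

Apply Lemma 12 to $\mathcal A'$ with each fixed tape, and average over tapes. W.h.p. over $\Phi$, the event in that lemma has probability $o(1)$ over the tape.

Suppose also that $\mathcal A$ averages at most $T$ probes on $\Phi$. With probability $1-o(1)$ over the tape, $\bar t\le T_1$ holds for $\mathcal A$, and hence for $\mathcal A'$. The two outputs then differ in at most $nT_1/T'$ places. Their values of $F$ therefore differ by at most $4D^\ell nT_1/T'=o(n\tau^\ell)$.

Thus $F(\mathcal A(\Phi))<n\tau^\ell/2$ with probability $1-o(1)$. Lemma 11 completes the proof. ∎

## 5 Proof of the main theorem

**Theorem 13.** *For every $\varepsilon\in(0,1)$ there is $k_0$ such that the following holds for all fixed $k\ge k_0$ and even $d\ge2$. Let $\Phi$ be the random regular formula.*

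1. *Suppose $d\le(1-\varepsilon)2^k/k$. W.h.p. over $\Phi$, Algorithm 1 answers each query in expected time at most $(\log n)^{4k\log^2k}$ and has error $n^{-\omega(1)}$.*
2. *Suppose $(1+\varepsilon)2^k/k\le d\le d_{\max}$, and let $\mathcal A$ be any memory-less algorithm. W.h.p. over $\Phi$, either its expected number of probes, averaged over the queries, exceeds $n^{\varepsilon/(60k)}$, or its error is $1-o(1)$.*

*Proof.* For part 1, fix a nice formula that satisfies Proposition 8. By Proposition 9, a query makes at most $2/\varepsilon$ calls on live checks in expectation. The query itself issues at most $d$ calls to $\mathsf{Fires}$, and each live call issues at most $kd$. Lemma 7 now gives the time bound.

Run the algorithm and the stationary dynamics on the same proposals. By Proposition 9 and a union bound, with probability $1-n^{-\omega(1)}$ no query nests calls more than $\log^2n$ deep. Each nesting lowers the time by at most one. By Proposition 8, with probability $1-n^{-\omega(1)}$ no check dismissed in line 1 of $\mathsf{Fires}$ actually fires.

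On these events, Lemma 4 and induction over the recursion show that every call returns the correct answer. The output is then $X(\cdot,0)$, which has law $\mu_\Phi$.

For part 2, we have $\tau\ge1+\varepsilon/2$ for large $k$, and $\log(1+\varepsilon/2)\ge\varepsilon/2$. Apply Theorem 10. ∎

## 6 Concluding remarks

Querying every variable turns Algorithm 1 into a global sampler. For $d\le(1-\varepsilon)2^k/k$ it runs in expected time $n\,\mathrm{polylog}(n)$ on a typical regular formula.

Our results are for the regular model only. With independent uniform clauses, we expect the same transition at clause density $(1+o_k(1))2^k/k^2$, far below the range of the global sampler of [GŠZ26]. A proof would have to handle variables of atypical degree and replace the transfer inequality (1).

Three further questions remain open here:

- Is the exact threshold given by $(k-1)(d-1)\beta=1$?
- Can the expected time bound be made a worst-case bound?
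- Is sublinear access possible above the threshold? Theorem 10 excludes only $n^{c}$ probes for small $c$.

## A Estimates on the tree

Fix a tree $\mathbb T(w,C)$. For use in Appendix B, we allow the independent proposals at its leaves to equal $+1$ with any probability within $2^{-k}$ of $1/2$. All other proposals are uniform.

**Lemma 14.** *For every site $y$ of the tree and every $j\ge0$,*
$$\Big|\mathbb P(Y^j(y)=1)-\tfrac12\Big|\le k^{-2},\qquad \mathbb P(Y^j(y)\ne\xi(y))\le k^{-1},\qquad \mathbb P(Y^{L+1}(y)\ne Y^L(y))\le k^{-2}.$$

*Proof.* All three bounds are clear at leaves, so let $y$ belong to a non-leaf. Suppose the first bound holds for $j$. For a normal child clause $C'$, the probability that all the values $Y^j(e_u)$ are false lies between $2^{1-k}(1-2k^{-2})^{k-1}$ and $2^{1-k}(1+2k^{-2})^{k-1}$. These events are independent for different $C'$.

Let $Q_+$ and $Q_-$ be the probabilities that the event occurs for some normal child clause containing the variable positively and negatively, respectively. Then
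$$\mathbb P(Y^{j+1}(y)=1)=\tfrac12+\tfrac14(Q_+-Q_-).$$
Pair the positive clauses with the negative ones, leaving at most three unpaired. This gives
$$\tfrac14|Q_+-Q_-|\le\frac d8\cdot\frac{(4+o_k(1))\,2^{1-k}}{k}+2^{2-k}\le(\kappa+o_k(1))k^{-2}\le k^{-2}.$$
The first bound follows by induction. The second follows from a union bound, which gives $(d/4)2^{1-k}(1+o_k(1))\le1/k$.

Let $\delta_j=\max_y\mathbb P(Y^{j+1}(y)\ne Y^j(y))$. A disagreement needs a normal child clause for which $\xi(y)$ is false and $\xi(y^-)$ is true, and whose children are all false under exactly one of $Y^j$ and $Y^{j-1}$. Summing over the clause, a child at which the two differ, and the direction of the difference,
$$\delta_j\le\frac d4(k-1)\big(\tfrac12+k^{-2}\big)^{k-2}\delta_{j-1}\le(1-\varepsilon/2)\,\delta_{j-1}.$$
Hence $\delta_L\le k^{-2}$. ∎

**Lemma 15.** *Put $\lambda=1+\varepsilon/2$. A $\mathsf U$-claim has finite rank with probability at most $a:=k^{-3/2}$, and a $\mathsf V$-claim with probability at most $b:=4/k$. For either kind of claim and every $r\ge1$,*
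$$\mathbb P(r\le\mathrm{rank}<\infty)\le\lambda^{-\frac12\cdot2^{(r-1)/L}}.$$

*Proof.* Give a witness of size $s$ with $j$ open claims the weight $\lambda^sk^{-2j}$. We show by induction from the leaves that the expected total weight of all witnesses is at most $a$ for a $\mathsf U$-claim and at most $b$ for a $\mathsf V$-claim. At a leaf the only witness is the open one.

A cause places at most one requirement on each child, and different children have disjoint subtrees. Expectations therefore factor. Put $p=\frac12+k^{-2}$. Summed over all child clauses at a given head, the causes and their sub-witnesses have expected weight at most

- $d(p+a)^{k-1}\le(2+o_k(1))/k$ for type (C1);
- $dk\,(p^2+k^{-1}+2b)^{k-2}\le2^{-k/2}$ for type (C2);
- $2(p+b)^{k-2}\le2^{-k/2}$ for type (C3).

The total for a $\mathsf V$-claim is thus at most $k^{-2}+\lambda(2+o_k(1))/k\le b$.

Explanations of type (U2) contribute at most
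$$\frac d4\big((p+a)^{k-1}-p^{k-1}\big)\le(\kappa+o_k(1))\,a .$$
Types (U1), (U3) and (U4) contribute at most $k^{-2}$, $2^{1-k/2}$ and $5k^{-2}$. For (U4) we used that its two clauses have disjoint subtrees. The total for a $\mathsf U$-claim is thus at most $(\lambda\kappa+o_k(1))a\le a$. This completes the induction.

For large $k$ we have $k^{-2/L}\ge\lambda^{-1/2}$. A thin witness of size $s$ therefore has weight at least $\lambda^{s/2}\ge1$. Markov's inequality gives the first two assertions.

Suppose the rank is $r'$, and take a thin $r'$-witness. None of its truncations at depths $1,\dots,r'-1$ is thin, so each further level multiplies the size by more than $1+1/L$. Its size is therefore at least $2^{(r'-1)/L}$. Markov's inequality gives the last assertion. ∎

By Lemmas 14 and 15, for distinct sites $y,y'$ of a variable of $C$,
$$\mathbb P(y\text{ doubtful})\le\tfrac12+2k^{-3/2},\qquad \mathbb P(y\text{ loose})\le\tfrac12+\tfrac6k,\qquad \mathbb P(y,y'\text{ both loose})\le\tfrac14+\tfrac{12}k.\tag{3}$$

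## B Correctness of Algorithm 1

We first run the dynamics on the formula $B=B(w,R)$ alone, and then compare it with the dynamics on $\Phi$.

**Lemma 16.** *Run the dynamics on $B$, with every state a solution of $B$. Then every true claim in $\mathbb T(w,C)$ has finite rank.*

*Proof.* The tree is finite, so it suffices to give each true claim an explanation that invokes only true claims. Every clause of $B$ containing a tree variable is its parent or one of its children.

First we find a cause for a firing check $e=(C',y)$, where $C'$ is a child clause. By Lemma 4, $X^\circ(e_u)$ is false for $C'$ at every child $u$.

- If $C'$ is exceptional, (C3) applies.
- If $C'$ is normal and some $e'=(C',e_u^-)$ fires, then Lemma 4 for $e$ and $e'$ shows that (C2) applies.
- Otherwise (C1) applies, with $J$ the set of children $u$ for which $Y(e_u)$ is true for $C'$.

This handles $\mathsf V$-claims. Now let $\mathsf U(y)$ be true, and assume that (U1) does not apply. Then $X^\circ(y)\ne Y^{L+1}(y)$, and any firing check with head $y^-$ belongs to a child clause.

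*Case 1: $X^\circ(y)=-\xi(y)$ and $Y^{L+1}(y)=\xi(y)$.* Some check $e=(C',y)$ of a child clause fires. Unless (U3) applies, its cause above has type (C1).

If $\xi(y^-)$ is true for $C'$, then $J\ne\emptyset$, because $Y^{L+1}(y)=\xi(y)$. So (U2) applies.

If $\xi(y^-)$ is false for $C'$, Lemma 4 gives $X(y^-)\ne\xi(y^-)$, so some check $(C'',y^-)$ fires. If $C''\ne C'$, then (U4) applies. If $C''=C'$, then (C2) applies with $y'=y^-$, giving (U3).

*Case 2: $X^\circ(y)=\xi(y)$ and $Y^{L+1}(y)=-\xi(y)$.* There is a check $e=(C',y)$, with $C'$ a normal child clause, for which $\xi(y)$ and all $Y(e_u)$ are false and $\xi(y^-)$ is true. So $J=\emptyset$ is a cause for $e$. Since $e$ does not fire, Lemma 4 leaves two possibilities.

The first is that $X(y^-)$ is false for $C'$. Then some check $(C'',y^-)$ fires, and $C''\ne C'$ because $\xi(y^-)$ is true for $C'$. So (U4) applies.

The second is that $X^\circ(e_u)$ is true for $C'$ at some child $u$. If $e'=(C',e_u^-)$ does not fire, then $\mathsf U(e_u)$ is true, and (U2) applies with $J=\{u\}$. If $e'$ fires, then $Y(e_{u'})$ and $X^\circ(e'_{u'})$ are false for $C'$ at every other child $u'$. Each such child then has an available option in (C2), giving (U3). ∎

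Regard a ball as a partial bijection between slots and copies. Let $B$ be the radius-$R$ ball about $w$ in some nice formula, with variable set $V_B$. For $\eta\in\{\pm1\}^{V_B}$, put
$$W(\eta)=2^{-|V_B|}\prod_{C'\in B}2^k\,\pi(\eta_{C'}),$$
where $\eta_{C'}$ lists the truth values of the literals of $C'$. Let $\nu_B$ be the probability measure proportional to $W$.

By the definition of $\pi$, the measure $\nu_B$ is a product measure conditioned on satisfying $B$. A variable at distance less than $R$ from $w$ is unbiased in this product measure, because its signs are balanced. A leaf has bias $\beta/2\le2^{-k}$.

**Lemma 17.** *Uniformly over $B$ and $\eta$,*
$$\mathbb P_{\rm pl}\big(B\subseteq\Phi^*,\ \sigma|_{V_B}=\eta\big)\le O(\sqrt n)\,\mathbb P(B\subseteq\Phi^*)\,\nu_B(\eta).$$

*Proof.* Let $j=n^{o(1)}$ be the number of slots in $B$. By the three steps in Section 2.2, the left side is at most
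$$2^{-|V_B|}\cdot O(\sqrt n)\prod_{C'\in B}\pi(\eta_{C'})\cdot(dn/2)^{-j}.$$
Also $\mathbb P(B\subseteq\Phi^*)\ge(dn)^{-j}$. It therefore suffices to show that $\sum_\eta W(\eta)\le2$.

The average of $2^k\pi$ over any $k-1$ coordinates is $1$. If $B$ is a tree, removing clauses one at a time shows that the sum is $1$. If $B$ has a cycle, split one variable of the cycle in two to obtain a tree. The sum is then twice the probability that the two halves agree. ∎

*Proof of Proposition 8.* Fix a variable $w$, a copy of $w$ lying in a clause $C$, and one of the two claims at the site $(w,0)$ of $\mathbb T(w,C)$. Let $\mathcal E$ be the event that this claim is true but not flagged.

Consider the stationary dynamics for $\nu_B$ on $B=B(w,R)$, with proposals drawn from the product measure above. By Lemmas 16 and 15, for this dynamics
$$\mathbb P(\mathcal E)\le\mathbb P(h<\mathrm{rank}<\infty)\le\lambda^{-\frac12\log^3n}.$$

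By (N2), the event $\mathcal E$ is determined by the state at time $-H$ and the later proposals, both restricted to variables at distance less than $R$ from $w$. These variables have the same clauses and the same proposal law in $B$ as in $\Phi$. So, given the state at time $-H$, the event has the same probability for the two dynamics.

For different balls $B$ about $w$, the events $B\subseteq\Phi^*$ are disjoint. Summing Lemma 17 over $B$ and $\eta$ gives
$$\mathbb E_{\rm pl}\Big[\mathbf 1\{\Phi^*\text{ nice}\}\ \mathbb P\big(\mathcal E\mid\Phi^*,\,X(\cdot,-H)=\sigma\big)\Big]\le O(\sqrt n)\,\lambda^{-\frac12\log^3n}.$$
Sum over the $2dn$ choices, apply (1), and use stationarity. W.h.p. over $\Phi$, with probability $1-n^{-\omega(1)}$, every true root claim at a time in $[-3\log^2n,0]$ is flagged.

On this event, let $e=(C,x)$ fire at a time in $[-2\log^2n,0]$. By Lemma 4, every $X^C(e_w)$ is false for $C$. If no check $(C,e_w^-)$ fires, then every $e_w$ is doubtful, and (L1) holds. Otherwise some $e'=(C,e_{w_0}^-)$ fires. Then $X^C$ is false for $C$ at both $e_w$ and $e'_w$ for every other side variable $w$, and (L2) holds. ∎

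## C Efficiency of Algorithm 1

Fix a nice formula. All probabilities here are over the proposals alone.

A cycle is *short* if it has at most $5R$ variables. By (N1), at most one short cycle meets a given ball of radius $2R$, and every cycle inside such a ball is short. A clause is *cyclic* if it lies on a short cycle, and *acyclic* otherwise. A variable belongs to at most two cyclic clauses.

### C.1 Trails

A *trail* of length $\ell$ has a *spine* of checks $e_i=(C_i,x_i)$ for $0\le i\le\ell$, where $x_0$ is the query site. Each step is of one of two kinds:

- a *stay*, in which $x_{i+1}=x_i^-$;
- a *move*, in which $x_{i+1}=(e_i)_w$ for a side variable $w$, and $C_{i+1}\ne C_i$.

A move with $C_i$ acyclic may also carry a *pendant* check $f_i$ with head $x_i^-$. A move with $C_i$ acyclic and no pendant is *plain*.

The trail *occurs* if all its checks are live and $\xi(x_i^-)$ is true for $C_i$ at every plain move.

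The algorithm reaches line 3 of $\mathsf{Fires}(C,x)$ only if $\xi(x^-)$ is true for $C$ or some check with head $x^-$ is live. So each call counted in Proposition 9 yields an occurring trail of length $\ell$, whose spine is its call stack. Different calls yield different trails.

List the *entries* of a trail in the order $e_0,f_0,e_1,f_1,\dots$, omitting absent pendants. The *date* of $e_i$ and of $f_i$ is the time of $x_i$. Dates do not increase along the list. Put $\rho=L^2$ and $\Lambda=6\rho$. We use the following terms.

- Two entries are *near* if their dates differ by at most $\Lambda$.
- They are *$r$-close* if their dates differ by at most $r$ and their head variables are within distance $r$.
- The entries with a given clause split into *groups*, with a new group starting wherever two consecutive ones are not near.
- A side variable $w$ of an entry $e=(C,x)$ is *free* if the edge $wC$ lies on no short cycle and $w$ is not the head variable of any entry near $e$.

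Let $e=(C,x)$ have head variable $v$. By (N2), every entry dated within $H$ of $e$ lies in $B(v,2R)$. An edge $wC$ that lies on no short cycle is a bridge of this ball. We call the side containing $w$ the *branch* of $w$. Within these dates, the spine can enter or leave the branch only by a move through $C$, to or from $w$. We call this the *crossing rule*.

**Lemma 18.** *There is an absolute constant $c_0$ such that, with $M=c_0\Lambda^3$, every trail has the following properties.*

1. *Distinct entries have distinct heads. If $C_i$ is acyclic and $e_i$ is followed by a move, then $x_i^-$ is not a head on the spine.*
2. *For $1\le r\le H$, at most $c_0r^3$ entries are $r$-close to a given entry.*
3. *A group with an acyclic clause and at least two entries contains two entries whose heads satisfy $x'\le x^-$.*
4. *If $w$ is free for $e$, then no entry near $e$ has its head variable in the branch of $w$.*
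5. *Every entry has at least $k-M-3$ free side variables. If an entry is alone in its group and its clause is acyclic, then all its side variables are free, except the target of a move from that entry.*

*Proof.* (1) Heads decrease strictly along the spine, so it suffices to prove the second sentence. After the move to $y=x_{i+1}$, the spine can return only through a check with clause $C_i$ at the variable of $y$. Since $C_{i+1}\ne C_i$, that check has head at most $y^-$, and $y^-<x_i^-$.

(2) The part of the spine dated within $r$ of the entry has at most $2r$ stays. It therefore consists of at most $2r+1$ non-backtracking walks in a ball with at most one cycle. The vertices of each walk are covered by an absolutely bounded number of geodesics of that ball. Each geodesic has at most $2r+1$ variables within distance $r$ of the entry. By (1), each variable carries at most $2r+2$ of the heads in question.

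(3) Take consecutive entries $e,e'$ of the group. If they have the same head variable, use (1). Otherwise, by the crossing rule, the spine reaches the head variable of $e'$ by a move from some $(C,x)$ in the group to a site $y<x$. The spine entry with head $y$ has a clause other than $C$. So the head $x'$ of $e'$ satisfies $x'\le y^-<x^-$.

(4) By the crossing rule, such an entry would force a near spine entry with head variable $w$.

(5) The first sentence follows from (2). For the second, suppose a side variable is the head variable of a near entry. By the crossing rule, the spine makes a move through $C$, to or from that variable, at a near date. As $e$ is alone in its group, this move starts at $e$. ∎

### C.2 The probability of a trail

An entry is *fresh* if it is first in its group and its clause is acyclic. This depends only on the list up to that entry. Put
$$p(e)=\begin{cases}2^{-k}&\text{if $e$ is fresh},\\ 2^{-k/(3M)}&\text{otherwise.}\end{cases}$$
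A step is *special* if it is a stay or carries a pendant. Note that $M$ is at most an absolute constant times $\log^{12}k$.

**Lemma 19.** *A trail with $s$ special steps occurs with probability at most*
$$4\cdot16^{s}\prod_{\text{entries }e}(1+o_k(1))\,p(e).\tag{4}$$

*Proof.* For an entry $e$, let $G(e)$ be the event that (L1) or (L2) holds after two changes: only flags of rank at most $\rho$ count, and only free side variables are tested. We first bound the probability of these events, and then account for flags of higher rank.

*Independence.* The event $G(e)$ depends on a set of sites $S(e)$. Their variables lie in the branches of free side variables, within distance $5\rho$ of the head. Their times are at most the date of $e$, and at least that date minus $5\rho+1$.

If $e$ and $e'$ are not near, then $S(e)$ and $S(e')$ are disjoint, since their times differ.

The same holds if they are near and have different clauses $C$ and $C'$. Indeed, suppose a variable $u$ appeared in both sets, in the branches of $w$ for $e$ and of $w'$ for $e'$. By Lemma 18(4), the branch of $w$ does not contain $C'$. The short route from $u$ through $w$ and $C$ to the head variable of $e$ then avoids $C'$. That head variable would lie in the branch of $w'$, contradicting Lemma 18(4).

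By Lemma 18(1) and (4), the sites $x_i,x_i^-$ of the plain moves are all distinct and lie in no $S(e)$.

*Single events.* Different branches at one clause are disjoint. So (3) and Lemma 18(5) give
$$\mathbb P(G(e))\le k\big(\tfrac12+\tfrac6k\big)^{k-M-4}\le2^{-0.9k}.\tag{5}$$
If $e,e'$ have the same clause and heads $x'\le x^-$, then $e_w\ne e'_w$ for every common side variable. Hence
$$\mathbb P(G(e)\cap G(e'))\le k^2\big(\tfrac14+\tfrac{12}k\big)^{k-2M-8}\le2^{-1.8k}.\tag{6}$$
If $e$ has $f\ge k-2$ free side variables, then
$$\mathbb P(G(e))\le\big(\tfrac12+2k^{-3/2}\big)^f+k\big(\tfrac14+\tfrac{12}k\big)^{f-1}\le(1+o_k(1))\,2^{-f}.\tag{7}$$

*Choice of factors.* From each group, of size $j$ say, we select events as follows.

- *Cyclic clause.* Take a maximal family of pairwise non-near entries. It has $m\ge j/M$ members. By (5), their events give $2^{-0.9km}\le2^{-jk/(3M)}$.
- *Acyclic clause, first and last entries not near.* Take such a family containing both. Then $m\ge\max(2,j/M)$, and $2^{-0.9km}\le2^{-k}2^{-jk/(3M)}$.
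- *Acyclic clause, $j\ge2$, all entries near each other.* Here $j\le M$. Lemma 18(3) and (6) give one event of probability at most $2^{-1.8k}\le2^{-k}2^{-jk/(3M)}$.
- *Acyclic clause, $j=1$.* Use (7). If the entry starts a plain move, also require that $\xi(x_i)$ be false and $\xi(x_i^-)$ true for $C_i$. The bound is then $(1+o_k(1))2^{-k}$. Otherwise it is at most four times as large.

The extra factor $4$ arises at most twice for each special step, and once at the last entry. The selected events are mutually independent, and the product of their bounds is at most (4).

*Flags of higher rank.* Deciding whether an entry $e$ is live consults at most $6k$ claims. For $\rho<r\le h$, let $\mathcal D(e,r)$ be the event that one of them has rank exactly $r$. By Lemma 15, for large $k$,
$$\mathbb P(\mathcal D(e,r))\le6k\,\lambda^{-\frac12\cdot2^{(r-1)/L}}\le\exp(-k^2r^4).$$
This event depends only on sites within distance $5r$ of the head of $e$, at times within $5r+1$ of its date.

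Suppose the trail occurs. Among the remaining entries, choose a pair $(e,r)$ for which $\mathcal D(e,r)$ holds and $r$ is largest. Discard all entries that are $12r$-close to $e$, and repeat while possible. Every selected factor that involves only surviving entries then holds.

For a fixed set of chosen pairs, these surviving factors and the chosen events $\mathcal D(e,r)$ depend on disjoint sets of sites. By Lemma 18(2), a choice $(e,r)$ removes at most $c_0(12r)^3$ factors. The bound for each factor is at least $2^{-2k}$.

Summing over all sets of chosen pairs therefore multiplies our bound by at most
$$1+\sum_{r>\rho}\exp(-k^2r^4)\,2^{2kc_0(12r)^3}=1+o_k(1)$$
for each entry. This proves (4). ∎

### C.3 Proof of Proposition 9

We sum (4) over all trails of length $\ell$, adding one entry at a time.

Once the head of the next entry is fixed, there are at most $d$ choices for its clause. A choice that is not fresh is either a cyclic clause or the clause of an earlier near entry. By Lemma 18(2), there are at most $M+2$ such choices. The total weight for one head is therefore at most
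$$(1+o_k(1))\big(d\,2^{-k}+(M+2)\,2^{-k/(3M)}\big)\le\frac{\kappa+o_k(1)}{k}=:\gamma .$$

A move has $k-1$ possible heads, while a stay or a pendant has one. So each step multiplies the sum by at most
$$(k-1)\gamma+16\gamma+16(k-1)\gamma^2\le\kappa+o_k(1)\le1-\varepsilon/2 .$$
The first entry and the leading constant in (4) contribute $4\gamma\le1$. The expected number of occurring trails of length $\ell$ is thus at most $(1-\varepsilon/2)^\ell$. ∎
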